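\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}_4}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\spn}{span}

\title{On local deletion in games on graphs:\\ bisimilarity is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In local sabotage, only links that leave the current point may be deleted. Ghosh, Gupta and Li asked whether this restriction makes bisimilarity of finite models easier to decide. We show that local sabotage bisimilarity is PSPACE-complete, even for two points of a strongly connected model with one propositional letter. The same holds for the deletion of a successor point, and for the generalized versions of both operators. Bisimilarity is also PSPACE-complete for the operator that deletes a link while traversing it. The exact complexity for global deletion remains open.
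\end{abstract}

\section{Introduction}

Many games on graphs let a player damage the board. In the sabotage game \cite{essay}, one player moves a token while the other removes links. The corresponding language is sabotage modal logic \cite{ABG}, and the modal logic of stepwise removal \cite{BMZ} does the same for the removal of points. For both logics satisfiability is undecidable and model checking is PSPACE-complete \cite{LR,BMZ}.

Less is known about the third standard problem, which is to decide whether two finite models are bisimilar. For basic modal logic this takes polynomial time \cite{KS}. Ghosh, Gupta and Li \cite{GGL} gave PSPACE algorithms for four notions: link deletion and point deletion, each in a plain and a generalized form. They later extended this upper bound to other model-changing operators \cite{GGL2}. We know of no matching lower bound on ordinary relational models for any of these notions, or for their local versions.

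Local deletion is the case in which the damage happens where the token stands. It is studied in \cite{Rohde,ABG,AFH,Zhang}, and in a definable form in \cite{Li}. Section 5.2 of \cite{GGL} asks whether local sabotage bisimilarity has strictly lower complexity than the global notion. Two outcomes are suggested there: both problems have short certificates and lie in NP, or the local problem lies in a smaller class than the global one.

We prove that local sabotage bisimilarity is PSPACE-complete. Hence it is at least as hard as the global problem, and it has no short certificates unless $\mathrm{NP}=\mathrm{PSPACE}$. The same bound holds for the local versions of the other three notions of \cite{GGL}, and for the local sabotage operator of \cite{AFH}.

The difficulty in proving hardness is that a deletion leaves a mark. A player who can return to marked points can test the two models for isomorphism. So a hard instance must stay essentially isomorphic to its partner through a long series of deletions, while the two tokens stay in positions that no isomorphism matches. We arrange this with two devices. \emph{Stages} have symmetries that appear only after an intended deletion, and they record one bit for each such deletion. \emph{Guards} turn every unintended deletion into a loss for the player who makes it.

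Some ingredients are classical. We enforce linear equations by the parity gadgets of Cai, F\"urer and Immerman \cite{CFI}, and represent groups by graphs in the manner of Frucht \cite{Frucht}. Dissimilar points whose deletions give isomorphic graphs are studied by Godsil and Kocay \cite{GK}. The idea of a parity that is lost upon a deletion is suggested by Stockmeyer's non-reconstructible tournaments \cite{PKS}.

Section 2 introduces the logics and their bisimulations, and states the main theorem. Section 3 builds a model from a quantified Boolean formula. Section 4 proves the complexity bounds, and Section 5 discusses what they say about global deletion. The operator of \cite{AFH} is treated in Appendix A.

\section{On local link deletion and local point deletion logics}

All models $\M=(W,R,V)$ are finite, with finitely many propositional letters. The \emph{colour} of a point is the set of letters true at it. A \emph{dead end} is a point without successors. We write $\M-(w,v)$ for $\M$ without the link $(w,v)$, and $\M-v$ for $\M$ without the point $v$ and its incident links.

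\subsection{Local sabotage modal logics}

Local sabotage logic adds to basic modal logic an operator $\blacklozenge_l$:
\[
(\M,w)\models\blacklozenge_l\varphi \quad\text{iff}\quad (\M-(w,v),w)\models\varphi\text{ for some }v\text{ with }wRv .
\]
A relation $Z$ between pointed models is a \emph{local sabotage bisimulation} if $(\M_1,w_1)Z(\M_2,w_2)$ implies the following.
\begin{enumerate}
\item \textbf{Atom}: $w_1$ and $w_2$ have the same colour.
\item \textbf{Zig$_\lozenge$}: If $w_1R_1v_1$, there is $v_2$ with $w_2R_2v_2$ and $(\M_1,v_1)Z(\M_2,v_2)$.
\item \textbf{Zag$_\lozenge$}: Clause 2 with the models exchanged.
\item \textbf{Zig$_\blacklozenge$}: If $w_1R_1v_1$, there is $v_2$ with $w_2R_2v_2$ and $(\M_1-(w_1,v_1),w_1)Z(\M_2-(w_2,v_2),w_2)$.
\item \textbf{Zag$_\blacklozenge$}: Clause 4 with the models exchanged.
\end{enumerate}
The generalized operator also requires $v$ to satisfy a given formula in $\M$. Following \cite{GGL}, a \emph{generalized} local sabotage bisimulation additionally demands $(\M_1,v_1)Z(\M_2,v_2)$ in clauses 4 and 5.

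In \cite{AFH}, the point of evaluation moves along the deleted link. We call the corresponding notion \emph{traversal bisimulation}. Its clause 4 ends with $(\M_1-(w_1,v_1),v_1)Z(\M_2-(w_2,v_2),v_2)$, and clause 5 is changed accordingly.

\subsection{Local stepwise removal}

We localize the operator of \cite{BMZ} by allowing only a successor of the current point to be removed. A \emph{local point sabotage bisimulation} has clauses 1--3, the following clause, and its mirror image.
\begin{enumerate}
\item[4.] If $w_1R_1v_1$ and $v_1\ne w_1$, there is $v_2\ne w_2$ with $w_2R_2v_2$ and $(\M_1-v_1,w_1)Z(\M_2-v_2,w_2)$.
\end{enumerate}
Its generalized version again demands $(\M_1,v_1)Z(\M_2,v_2)$ as well.

\begin{theorem}\label{main}
Bisimilarity of finite pointed models is PSPACE-complete for each of the following notions:
\begin{itemize}
\item[(a)] local sabotage bisimulation and its generalized version;
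\item[(b)] local point sabotage bisimulation and its generalized version;
\item[(c)] traversal bisimulation.
\end{itemize}
In (a) and (b), hardness holds already for two points of one strongly connected model with a single propositional letter.
\end{theorem}

\subsection{Some basic facts}

For the kind of deletion under discussion, $\sim$ denotes plain bisimilarity and $\approx$ denotes generalized bisimilarity. Both are equivalence relations containing isomorphism, and $\approx$ implies $\sim$. A pair that satisfies the five clauses with respect to one of these relations belongs to that relation. Points that are unreachable from the current point play no role.

We also use the language of games. Spoiler (she) moves a token or deletes in one model, and Duplicator (he) answers in kind in the other. She wins if the colours differ or he has no answer. In the generalized games, she may cancel the last pair of deletions and continue from $v_1$ and $v_2$. The models are bisimilar exactly when she has no winning strategy.

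\begin{lemma}\label{basic}
In models without loops, (a) and (b) hold for link deletion and for point deletion, and (c) holds for link deletion.
\begin{itemize}
\item[(a)] A point with two successors is not $\sim$-related to a point with exactly one.
\item[(b)] Two points of the same colour with exactly one successor each are $\approx$-related if their successors are.
\item[(c)] Let $t\neq t'$ have the same colour and the same unique successor. Let $(g,t)$ and $(g',t')$ be links of $\M$, while $(g,t')$ and $(g',t)$ are not. Obtain $\M'$ by replacing the first two links by the last two. Then $(\M,w)\approx(\M',w)$ for all $w$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), Spoiler deletes once and then moves. For (b), a deletion leaves two dead ends of the same colour.

For (c), match $(g,t)$ with $(g,t')$, match $(g',t')$ with $(g',t)$, and match every other link with itself. Duplicator answers moves and deletions by the matching link. The tokens are then always on the same point or both in $\{t,t'\}$. In the latter case a move reunites them, and a deletion leaves two dead ends of the same colour.
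\end{proof}

\section{Expressing quantified formulas by deletions}

\subsection{A game on a vector space}

A \emph{system} consists of a finite-dimensional vector space over $\F$ and vectors $T_i,d_i,u_{i,0},u_{i,1}$ for $1\le i\le N$, given in coordinates. Put $T_{N+1}=0$. For a word $b\in\F^{\,i}$, let
\[
F(b)=\spn\{u_{j,b_j}:j\le i\},\qquad L(b)=F(b)+\spn\{d_j:j>i\}.
\]
All words of length $N$ are \emph{good}. A word $b$ of length $i-1<N$ is \emph{good} if there is $c\in\F$ such that, with $\theta=T_i+cd_i$, both $a\in\F$ satisfy
\begin{equation}\label{good}
\theta\in L(ba),\qquad\text{or}\qquad \theta+T_{i+1}\in L(ba)\ \text{ and } ba \text{ is good.}
\end{equation}
In the bisimulation game, Duplicator will choose $c$ and Spoiler will choose $a$.

\begin{lemma}\label{qbf}
It is PSPACE-hard to decide whether the empty word is good in a given system.
\end{lemma}

\begin{proof}
We reduce from the truth of $\exists x_1\forall x_2\cdots\exists x_{n-1}\forall x_n\,\psi$, where $\psi$ is a nonempty disjunction of terms, each a conjunction of three literals. This problem is PSPACE-complete \cite{SM}.

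Take as a basis a vector $\tau$, vectors $p_{j,0},p_{j,1}$ for the literals $x_j=0$ and $x_j=1$, and vectors $q_{C,1},q_{C,2}$ for each term $C$. Put $q_{C,3}=q_{C,1}+q_{C,2}+\tau$. The indices $j\le n$ belong to the variables, and each term gets three further indices.
\begin{itemize}
\item For $j\le n$, put $u_{j,a}=p_{j,a}$.
\item For odd $j\le n$, put $T_j=p_{j,0}$ and $d_j=T_{j+1}=p_{j,0}+p_{j,1}$.
\item For even $j\le n$, put $d_j=T_j+T_{j+1}$.
\item For the $l$-th index $j$ of a term $C$, put $T_j=\tau$, $d_j=0$, $u_{j,0}=p+\tau$ and $u_{j,1}=q_{C,l}$. Here $p$ is the vector of the $l$-th literal of $C$.
\end{itemize}

First let $i\le n$. For $i<j\le n$, the vector $d_j$ involves a basis vector that occurs in no earlier $d_{j'}$, in no $p_{j',a}$ with $j'\le i$, and not in $T_{i+1}$. This vector is $p_{j,1}$ for odd $j$ and $T_{j+1}$ for even $j$. So in \eqref{good} we may replace $L(ba)$ by $F(ba)$.

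If $i$ is odd, then $\theta=p_{i,c}$ and $\theta+T_{i+1}=p_{i,1-c}$. Thus \eqref{good} holds for $a=c$, and for $a=1-c$ it says that $ba$ is good. Hence $b$ is good iff some $ba$ is good.

If $i$ is even, then none of $T_i$, $T_{i+1}$, $T_i+T_{i+1}$ lies in $F(ba)$. So $c=0$ fails, and for $c=1$ condition \eqref{good} says that $ba$ is good. Hence $b$ is good iff both words $ba$ are good.

For $i>n$ we have $\theta=\tau$ and $L(ba)=F(ba)$. Condition \eqref{good} says that $\tau\in F(ba)$, or that $i<N$ and $ba$ is good. Therefore an assignment $b\in\F^{\,n}$ is good iff $\tau\in F(b')$ for every extension $b'$ of length $N$.

Suppose that $b$ satisfies a term $C$. If $b'$ has a $0$ at an index of $C$, then $F(b')$ contains both $p$ and $p+\tau$ for the corresponding literal. Otherwise it contains $q_{C,1}+q_{C,2}+q_{C,3}=\tau$.

Suppose that $b$ satisfies no term. Select a false literal in each term, and let $b'$ be $0$ at its index and $1$ at the other two. Define a linear form $f$ with $f(\tau)=1$, with value $0$ on true literals and $1$ on false ones, and with $f(q_{C,l})=1$ exactly for the selected $l$. It vanishes on $F(b')$, so $\tau\notin F(b')$.

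Thus an assignment is good iff it satisfies $\psi$, and the empty word is good iff the quantified formula is true.
\end{proof}

\subsection{Stages and their symmetries}

Fix a system. Let $K=\F^2$, let $\chi:K\to\F$ be the first coordinate, and let $P=\F\times K$. The model has $N$ \emph{stages} and a \emph{root} $r$. Each stage has the following points and links.
\begin{itemize}
\item \emph{Selectors} are the binary words of length 1 to 4. A word of length less than 4 is linked to its two one-letter extensions. A word of length 4 is read as a pair $(y,x)\in K\times K$ and is linked to the cells $(0,x)$ and $(1,x+y)$. The two words of length 1 are the \emph{entries}, written $w_i^0,w_i^1$ in stage $i$.
\item \emph{Cells} are the eight elements $p=(s,x)$ of $P$. We call $s$ the \emph{side} of $p$. Each cell $p$ is linked to the half-cells $(p,\mathrm{even})$ and $(p,\mathrm{odd})$.
\item Each \emph{half-cell} of $p$ is linked to the two slots $(p,z)$, $z\in\Z$, of its parity.
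\item Each \emph{slot} is linked to its own connectors. It has two if it is \emph{open} and one if it is \emph{closed}.
\item Each \emph{connector} on side $s$ of stage $i$ is linked to $w_{i+1}^s$. Here $w_{N+1}^0=w_{N+1}^1=r$.
\end{itemize}
Points are coloured by their stage and their depth in it, and $r$ has a colour of its own. Selectors, cells and half-cells are called \emph{inner}. Each inner point has exactly two successors.

A \emph{state} specifies which slots are open. Let $o$ be the cell $(0,0)$. In the \emph{initial} state of a stage, the open slots are $(o,0)$ and the slots $(p,0),(p,1)$ for all $p\neq o$. To \emph{write $a\in\{0,1\}$ at $y\in K$} is to close the slot $((1,y),1-a)$, which leaves $((1,y),a)$ open. For a word $b$ of length $i$, a \emph{$b$-state} is one in which $b_j$ has been written at some $y_j$ in each stage $j\le i$, and the later stages are initial.

Let $H$ be the group of all permutations of the slots of a stage that have the form
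\[
h(s,x)=(s+\sigma,\,x+k_s),\qquad h(p,z)=(hp,\,\varepsilon z+g_p),
\]
where $\sigma\in\F$, $k_0,k_1\in K$, $\varepsilon=\pm1$, $g\in\Z^P$, and $\sum_p g_p$ is even. Define
\[
\sigma(h)=\sigma,\qquad \kappa(h)=k_0+k_1,\qquad e(h)=\tfrac12(1-\varepsilon),\qquad m(h)=\tfrac12\textstyle\sum_p g_p .
\]
These are homomorphisms, with $\kappa$ taking values in $K$ and the others in $\F$. For $m$, note that the sum of a composite is $\varepsilon'\sum g_p+\sum g'_p$, and that $-2=2$ in $\Z$.

The group also acts on cells and half-cells. On selectors of length 4, viewed as pairs of cells, it acts by
\[
(y,x)\mapsto(y+\kappa(h),\;x+\sigma y+k_\sigma).
\]
Each bit of the image depends only on that bit and earlier ones, so the action extends to all selectors. It preserves the links leaving inner points, and it sends entry $s$ to entry $s+\chi\kappa(h)$.

For stage $i$, define a linear map $\phi_i$ on $K$ and a homomorphism $\val_i$ on $H$ by
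\[
\phi_i(k',k'')=k'T_i+k''d_i,\qquad
\val_i(h)=\phi_i(\kappa(h))+e(h)\,u_{i,1}+m(h)\,(u_{i,0}+u_{i,1}).
\]
For $k\in K$, let $\alpha_k\in H$ have $\sigma=0$, $k_0=0$, $k_1=k$, $\varepsilon=1$ and $g=0$. It fixes side 0 and shifts side 1 by $k$, and $\val_i(\alpha_k)=\phi_i(k)$.

\begin{lemma}\label{stage}
Consider stage $i$.
\begin{itemize}
\item[(a)] The elements of $H$ that preserve the initial state are the $\alpha_k$.
\item[(b)] No element of $H$ maps the state with $a$ written at $y$ to the state with $a'$ written at $y'$, unless $a=a'$. If $a=a'$, there is exactly one such element $h$ for each choice of $\sigma$ and $\varepsilon$. It has $\kappa(h)=y+y'$ and $\val_i(h)=\phi_i(y+y')+e(h)\,u_{i,a}$.
\end{itemize}
\end{lemma}

\begin{proof}
If $z\mapsto\varepsilon z+g_p$ preserves $\{0,1\}$, then $g_p=0$ for $\varepsilon=1$, and $g_p=1$ for $\varepsilon=-1$.

(a) The cell $o$ and its open slot must be fixed, so $\sigma=0$, $k_0=0$ and $g_o=0$. If $\varepsilon=-1$, the other seven cells give an odd sum. Hence $\varepsilon=1$ and $g=0$.

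(b) The cells $o$ and $(1,y)$ must go to $o$ and $(1,y')$ in some order. For $\sigma=0$ this means $(k_0,k_1)=(0,y+y')$, and for $\sigma=1$ it means $(k_0,k_1)=(y',y)$. The vector $g$ is then determined by $\varepsilon$.

In both cases these two cells contribute $a'-\varepsilon a$ to $\sum g_p$. The other six contribute $0$ if $\varepsilon=1$, and $6$ if $\varepsilon=-1$. So the sum is even iff $a=a'$. In that case $m(h)=0$ for $\varepsilon=1$, and $m(h)=1+a$ for $\varepsilon=-1$. Finally, $u_{i,1}+(1+a)(u_{i,0}+u_{i,1})=u_{i,a}$.
\end{proof}

Call a tuple $(h_1,\dots,h_N)\in H^N$ \emph{compatible} if $\sigma(h_j)=\chi\kappa(h_{j+1})$ for all $j<N$. This is the condition under which it respects the links between stages. Call it \emph{balanced} if, in addition, $\sum_j\val_j(h_j)=0$.

\begin{lemma}\label{compare}
Let $S$ be a $b$-state, where $b$ has length $i-1<N$, and let $k=(1,c)$ and $\theta=T_i+cd_i$. Obtain $S_1$ and $S_2$ from $S$ by writing, in stage $i$, $a$ at $y$ and $a'$ at $y+k$ respectively. For each $\sigma\in\F$, the following are equivalent:
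\begin{itemize}
\item[(a)] some balanced tuple with $\sigma(h_i)=\sigma$ maps $S_1$ to $S_2$;
\item[(b)] $a=a'$ and $\theta+\sigma T_{i+1}\in L(ba)$.
\end{itemize}
\end{lemma}

\begin{proof}
We list the compatible tuples that map $S_1$ to $S_2$, using Lemma \ref{stage}. They exist only if $a=a'$, and then $h_i$ has value $\theta$ or $\theta+u_{i,a}$, at our choice.

For $j<i$, the element $h_j$ has $\kappa(h_j)=0$ and value $0$ or $u_{j,b_j}$, at our choice. Compatibility determines $\sigma(h_j)$, which has no effect on the value.

For $j>i$, we have $h_j=\alpha_{k_j}$ for some $k_j\in K$. Compatibility says that $\chi(k_{i+1})=\sigma$ and that $\chi(k_j)=0$ for $j>i+1$. The second coordinates of the $k_j$ are free.

So the total value ranges exactly over $\theta+\sigma T_{i+1}+L(ba)$. This includes the case $i=N$, as $T_{N+1}=0$.
\end{proof}

\subsection{The model}\label{model}

We now attach a graph that permits only balanced symmetries. Each stage gets the following new points, called \emph{ports}:
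\begin{itemize}
\item a \emph{handle} $[v]$ for every inner point or slot $v$;
\item two \emph{guards} $[v,v',k,0]$ and $[v,v',k,1]$ for every link $(v,v')$ leaving an inner point and every $k\in K$.
\end{itemize}
Let $\widehat H$ be the group of pairs $(h,\eta)$, where $h\in H$ and $\eta$ assigns a bit to each triple $(v,v',k)$. It acts on the ports of a stage by
\[
[v]\mapsto[hv],\qquad [v,v',k,j]\mapsto[hv,hv',k,\,j+\eta(v,v',k)].
\]
The map $\pi(h,\eta)=\sum\eta(v,v',k)\,k$ is a homomorphism from $\widehat H$ to $K$. We identify $h$ with $(h,0)$. A tuple $(h_j,\eta_j)_{j\le N}$ is \emph{balanced} if $(h_j)_j$ is compatible and
\[
\sum_j\bigl(\val_j(h_j)+\phi_j(\pi(h_j,\eta_j))\bigr)=0 .
\]

\begin{lemma}\label{frame}
One can construct in polynomial time a coloured directed graph $B$ without loops, containing the ports of all stages, whose automorphisms induce exactly the balanced tuples on the ports.
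\end{lemma}

\begin{proof}
Being balanced is a system of homogeneous linear equations over $\F$ in six variables per stage. These are $\sigma$, $\chi\kappa$, $e$, $m$ and the two coordinates of $\kappa+\pi$. Introduce variables for partial sums, so that each equation has at most three variables.

For each variable $\xi$, take two points $\xi^0,\xi^1$ with a colour of their own. For each equation, take the relation on these points that lists its solutions. Swapping the points of some variables preserves this relation iff the swaps themselves form a solution.

Give the ports of each stage a colour of their own. Let $\widehat H$ also act on the twelve points of the six variables of the stage, through the six homomorphisms. Let $\bar q$ enumerate the ports and these twelve points, and take the relation $\{\hat h(\bar q):\hat h\in\widehat H\}$. A permutation preserves this relation iff it acts on $\bar q$ as an element of $\widehat H$.

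This relational structure has the required automorphisms. To turn it into a graph, add a point for each tuple, coloured by its relation. Join it to the $j$-th entry of the tuple by a path through a new point whose colour records $j$. The size is polynomial, since $\widehat H$ is a fixed, although very large, finite group.
\end{proof}

For a state $S$, the model $\M_S$ consists of the stages in state $S$, the root, the graph $B$ with fresh colours, and the following additions. Let $\mu$ be the number of points of $B$.
\begin{itemize}
\item The root is linked to every point of $B$.
\item Every point of $B$ is linked to $\mu+1$ \emph{counters} of its own, which have fresh colours numbered $0,\dots,\mu$. Every counter is linked to the root.
\item Each handle $[v]$ is linked to $v$.
\item For each link $(v,v')$ leaving an inner point, there is a \emph{decoy} $D(v,v')$. It has the colour of $v$, and $v'$ is its only successor.
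\item The guard $[v,v',k,0]$ is linked to $v$, and the guard $[v,v',k,1]$ is linked to $D(v,v')$.
\end{itemize}
The model is strongly connected, has no loops, and can be built in polynomial time. Deleting a link at an open slot closes that slot, up to an unreachable connector.

\section{An algorithmic study}

\subsection{The upper bound}

\begin{proposition}\label{upper}
All five problems of Theorem \ref{main} are in PSPACE.
\end{proposition}

\begin{proof}
We use the same bound as the recursion in \cite{GGL}. Spoiler plays a finite reachability game, so if she can win, she can win without repeating a position. The models change at most $|W_1|+|R_1|$ times in a play, and between changes there are at most $|W_1||W_2|$ positions. The game can therefore be cut off after polynomially many rounds. Alternating polynomial time equals PSPACE \cite{CKS}.
\end{proof}

\subsection{Local sabotage bisimulation}

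In this subsection deletion means link deletion. The lower bound comes from the following theorem.

\begin{theorem}\label{correct}
Let $S$ be a $b$-state, where $b$ has length $i-1\le N$. The following are equivalent:
\begin{itemize}
\item[(a)] $b$ is good;
\item[(b)] $(\M_S,w_i^0)\approx(\M_S,w_i^1)$;
\item[(c)] $(\M_S,w_i^0)\sim(\M_S,w_i^1)$.
\end{itemize}
\end{theorem}

The proof needs two lemmas. The first describes what Spoiler can check from the root. The second shows that she gains nothing by deleting at an inner point.

\begin{lemma}\label{root}
Let $S_1,S_2$ be states.
\begin{itemize}
\item[(a)] A balanced tuple in $H^N$ that maps $S_1$ to $S_2$ extends to an isomorphism from $\M_{S_1}$ to $\M_{S_2}$.
\item[(b)] If $(\M_{S_1},r)\sim(\M_{S_2},r)$, then such a tuple exists.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Use the tuple on inner points and slots, and a corresponding automorphism on $B$. Let connectors and counters follow the points they belong to. Send $D(v,v')$ in stage $j$ to $D(h_jv,h_jv')$, and fix $r$.

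(b) Let Duplicator follow a winning strategy, and let $z_1,\dots,z_\mu$ be the points of $B$. For $j=1,\dots,\mu$, Spoiler moves in the first model from $r$ to $z_j$, deletes the link to counter $j$, and returns to $r$ through counter $0$. Duplicator answers $z_j$ by a point $f(z_j)$ of $B$ of the same colour. This point must still see counters of all colours, so it has not been used before. He must then delete its link to counter $j$, since otherwise Spoiler moves along that link. Thus $f$ is a bijection.

In the resulting models, each point of $B$ is recognized by its missing counter. So a move to $z$ must be answered by $f(z)$, and $z$ and $f(z)$ are bisimilar for every $z$. By Zig$_\lozenge$, the bijection $f$ preserves the links of $B$, and hence is an automorphism. By Lemma \ref{frame}, it acts on the ports as a balanced tuple $(h_j,\eta_j)_j$.

A guard has exactly one successor with the colour of a stage point. That successor has two successors if the last index of the guard is $0$, and one if it is $1$. So all $\eta_j$ vanish, by Lemma \ref{basic}(a). Likewise, the handles of open slots go to handles of open slots, and those of closed slots to those of closed slots. Hence $(h_j)_j$ is balanced and maps $S_1$ to $S_2$.
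\end{proof}

\begin{lemma}\label{guard}
Let $S$ be a $b$-state, where $b$ has length $i-1<N$. Let $\chi(k)=1$ and $\alpha=\alpha_k$. For every link $(v,v')$ leaving an inner point of stage $i$,
\[
(\M_S-(v,v'),\,v)\approx(\M_S-(\alpha v,\alpha v'),\,\alpha v).
\]
\end{lemma}

\begin{proof}
Define a tuple $\lambda\in H^N$ as follows. In stage $i$ it is $\alpha$. If $i>1$, then in stage $i-1$ it is the element with $\sigma=1$ and $\varepsilon=1$ that preserves the state. By Lemma \ref{stage}(b), this element has $\kappa=0$ and value $0$. Elsewhere $\lambda$ is the identity. Then $\lambda$ is compatible, preserves $S$, and has total value $\phi_i(k)$.

Let $v''$ be the other successor of $v$. Replace $\alpha$ in $\lambda$ by $(\alpha,\eta)$, where $\eta$ is $1$ only at $(v,v'',k)$. This adds $\phi_i(k)$ to the total, so the new tuple is balanced. Extend it to a bijection of the points as in Lemma \ref{root}(a).

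The image of $\M_S-(v,v')$ under this bijection is $\M_S-(\alpha v,\alpha v')$, except that the two guards $[\alpha v,\alpha v'',k,j]$ have exchanged their targets $\alpha v$ and $D(\alpha v,\alpha v'')$. After the deletion, these targets have the same colour and the same unique successor $\alpha v''$. So Lemma \ref{basic}(c) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{correct}]
We use downward induction on $i$. For $i=N+1$ all three statements hold. Let $i\le N$. Clearly (b) implies (c).

\smallskip
$[(a)\Longrightarrow(b)]$ Let $c$ witness that $b$ is good, and put $k=(1,c)$, $\theta=T_i+cd_i$ and $\alpha=\alpha_k$. Suppose first that $S_1$ and $S_2$ arise from $S$ by writing the same bit $a$ at $y$ and at $y+k$ in stage $i$. We claim that
\begin{equation}\label{next}
(\M_{S_1},w_{i+1}^1)\approx(\M_{S_2},w_{i+1}^1).
\end{equation}
If $\theta\in L(ba)$, Lemmas \ref{compare} and \ref{root}(a) with $\sigma=0$ give an isomorphism between these pointed models. Otherwise $\theta+T_{i+1}\in L(ba)$ and $ba$ is good. The same lemmas with $\sigma=1$ give $(\M_{S_1},w_{i+1}^0)\cong(\M_{S_2},w_{i+1}^1)$. By induction, $(\M_{S_1},w_{i+1}^1)\approx(\M_{S_1},w_{i+1}^0)$. This proves \eqref{next}.

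We now show that $(\M_S,v)\approx(\M_S,\alpha v)$ for all slots and inner points $v$ of stage $i$, working upwards from the slots. Any two connectors on the same side are $\approx$-related, by Lemma \ref{basic}(b).
\begin{itemize}
\item If $v$ is a slot on side 0, then $\alpha v=v$.
\item If $v$ is a closed slot on side 1, then so is $\alpha v$, and Lemma \ref{basic}(b) applies.
\item If $v=((1,y),1-a)$ is open, then so is $\alpha v=((1,y+k),1-a)$. Moves lead to related connectors. A deletion and its answer produce $S_1$ and $S_2$ as above. Each token then has a single path to $w_{i+1}^1$, so \eqref{next} and Lemma \ref{basic}(b) apply.
\item If $v$ is inner, Duplicator matches each link $(v,v')$ with $(\alpha v,\alpha v')$. We already know that $v'$ and $\alpha v'$ are related, and Lemma \ref{guard} handles the deletion.
\end{itemize}
Since $\alpha w_i^0=w_i^1$, statement (b) follows.

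\smallskip
$[(c)\Longrightarrow(a)]$ Let Duplicator follow a winning strategy. Spoiler moves from $w_i^0$ to the selector $(y,x)=(0,0)$. Duplicator starts from $w_i^1$, so he arrives at a selector $(k,x')$ with $k=(1,c)$ for some $c$. Put $\theta=T_i+cd_i$.

In stage $i$, the cell $o$ is the only cell with a half-cell whose slots are both closed. So it is not bisimilar to any other cell. Spoiler's selector is linked to $o$, and hence so is Duplicator's. She now moves to the cell $(1,0)$, and he must move to his other successor, which is $(1,k)$.

Let $a\in\{0,1\}$ be arbitrary. Spoiler moves to the open slot $((1,0),1-a)$. By Lemma \ref{basic}(a), Duplicator reaches an open slot $((1,k),1-a')$. She deletes a link, he answers, and both tokens move on to $w_{i+1}^1$. With $S_1,S_2$ as in Lemma \ref{compare}, we obtain
\[
(\M_{S_1},w_{i+1}^1)\sim(\M_{S_2},w_{i+1}^1).
\]
Spoiler can walk on to the root, which has a unique colour. Hence Lemma \ref{root}(b) gives a balanced tuple that maps $S_1$ to $S_2$. Put $\sigma=\sigma(h_i)$. By Lemma \ref{compare}, $\theta+\sigma T_{i+1}\in L(ba)$.

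If $\sigma=0$, this is the first alternative in \eqref{good}. If $\sigma=1$, then Lemma \ref{root}(a) gives
\[
(\M_{S_1},w_{i+1}^0)\cong(\M_{S_2},w_{i+1}^1)\sim(\M_{S_1},w_{i+1}^1).
\]
By induction $ba$ is good, so the second alternative holds. Since $c$ was chosen before $a$, the word $b$ is good.
\end{proof}

\subsection{Local point sabotage bisimulation}

For point deletion we omit the decoys. The guard $[v,v',k,0]$ is now linked to $v'$ instead of $v$, and the guard $[v,v',k,1]$ is linked to no point of a stage. The model is still strongly connected and has no loops. Removing a connector of an open slot closes the slot.

\begin{theorem}\label{points}
With these changes, Theorem \ref{correct} holds for point deletion.
\end{theorem}

\begin{proof}
Lemma \ref{root}(a) is proved as before. In part (b), Spoiler removes counter $j$ of $z_j$ instead of the link to it. The two guards of a pair are now distinguished by whether they have a successor in a stage. The rest of that proof is unchanged.

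In place of Lemma \ref{guard} we have
\[
(\M_S-v',\,v)\cong(\M_S-\alpha v',\,\alpha v).
\]
To see this, take the tuple $\lambda$ from its proof, and let $\eta$ be $1$ only at $(v,v',k)$. The resulting tuple is balanced. Once $v'$ is removed, neither guard $[v,v',k,j]$ has a successor in a stage. So the induced bijection is an isomorphism.

The proof of Theorem \ref{correct} used only these two lemmas, Lemma \ref{compare}, and parts (a) and (b) of Lemma \ref{basic}. It now applies with the removal of a successor in place of the deletion of the link to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Membership is Proposition \ref{upper}, and hardness in (c) is proved in Appendix A. Hardness in (a) and (b) follows from Lemma \ref{qbf} and Theorems \ref{correct} and \ref{points}, applied to the empty word.

It remains to reduce to one letter. Encode the colours by binary words of a common length $n$. Replace each point $v$ by a path $v_1\to\dots\to v_n$ along which the letter spells the code of $v$. Replace each link $(v,v')$ by $(v_n,v'_1)$. The new model is strongly connected.

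Tokens that start at the beginnings of two paths stay at equal indices, and walking along the paths compares the original colours. A deletion at an index below $n$ leaves two dead ends. A deletion at index $n$ corresponds to a deletion in the original model, up to unreachable points; for point deletion this uses the absence of loops. So two points are bisimilar iff the first points of their paths are, for each of the four notions.
\end{proof}

\section{Further remarks}

\subsection{On complexity}

The four global bisimilarity problems of \cite{GGL} are in PSPACE \cite{GGL,GGL2}. Theorem \ref{main} therefore answers the question about locality in the negative.

\begin{corollary}
Each of these four global problems reduces in polynomial time to each of the five local problems. None of the local problems is in NP or in coNP unless $\mathrm{NP}=\mathrm{PSPACE}$.
\end{corollary}

A reduction in the other direction is suggested in \cite{GGL}, on the ground that sabotage bisimilar finite models are locally sabotage bisimilar \cite{ABG}. An inclusion between two relations does not by itself give a reduction. By Theorem \ref{main}, a polynomial-time many-one reduction from the local problem to the global one exists if and only if the global problem is PSPACE-complete.

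We have not decided whether it is. Our proof uses locality in an essential way, because the links of $B$ have no guards. Spoiler can delete them only after moving the token into $B$, and by then Duplicator has matched the two positions. With global deletion she could mark $B$ while the tokens are still apart.

\subsection{Revisiting games on graphs}

A bisimulation lets a player transfer a strategy from one board to another by copying moves. In the locally bisimilar pairs built here, the copying player cannot in general fix one correspondence in advance. In each stage he chooses a new one, according to the deletions made so far, and these choices are the existential moves of a quantified Boolean formula. Restricting damage to the position of the token thus leaves the comparison of boards as hard as any problem in PSPACE.

\section*{Appendix A: Deleting the traversed link}

Here $\sim$ denotes traversal bisimilarity. We modify the model so that statements (a) and (c) of Theorem \ref{correct} remain equivalent. Together with Lemma \ref{qbf}, this proves hardness in Theorem \ref{main}(c). The system, the group $H$, and Lemmas \ref{stage} and \ref{compare} are unchanged.

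\subsection*{The model}

Every slot now has two connectors of different colours, a \emph{fixed} one and an \emph{optional} one. Both are always present, and the slot is open iff it is linked to its optional connector. The group $H$ acts on connectors through their slots. Every point of a stage has a handle. We drop the decoys and the old guards.

Call a link leaving a point of a stage \emph{guarded}, unless it enters an optional connector. Let $\Omega=\{1,2,3\}^2$, viewed as three rows, and let $\Delta=\{13,23,31,33\}$. For each guarded link $\ell=(v,v')$ and each $\omega\in\Omega$, add a point $t_{\ell,\omega}$ and a guard $[\ell,\omega]$ linked to it. All points $t_{\ell,\omega}$ have one new colour. Link $t_{\ell,\omega}$ to $v'$ if $\omega\notin\Delta$, and leave it a dead end otherwise. Replace $\ell$ by the link $(v,t_{\ell,11})$. We call $(v,t_{\ell,11})$ and $(t_{\ell,11},v')$ the two \emph{halves} of $\ell$.

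Let $\Gamma$ be the group of permutations $(i,j)\mapsto(\rho i,\rho_i j)$ of $\Omega$ in which $\rho_1,\rho_2,\rho_3$ have the same parity. Define a homomorphism $\pi:\Gamma\to K$ by recording this common parity and the parity of $\rho$.

\begin{lemma}\label{nine}
The map $\pi$ is onto $K$ on the stabilizer of $\Delta$, and also on the stabilizer of $\Delta\cup\{11\}$. It vanishes on every element that stabilizes $\Delta$ and fixes $11$.
\end{lemma}

\begin{proof}
The set $\Delta$ is preserved by exchanging rows 1 and 2. It is also preserved by applying the transpositions $(12),(12),(13)$ within the three rows. The set $\Delta\cup\{11\}$ is preserved by exchanging rows 1 and 3, and by applying $(13),(12),(13)$ within the rows. In each case the two values of $\pi$ span $K$.

An element that stabilizes $\Delta$ and fixes $11$ must fix row 1 pointwise. It cannot exchange rows 2 and 3, which meet $\Delta$ in sets of different sizes. So both parities are even.
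\end{proof}

Now $\widehat H$ consists of the pairs $(h,\eta)$ in which $\eta$ assigns an element $\eta_\ell\in\Gamma$ to each guarded link of the stage. It acts on guards by $[\ell,\omega]\mapsto[h\ell,\eta_\ell\,\omega]$, and $\pi(h,\eta)=\sum_\ell\pi(\eta_\ell)$. We identify $h$ with the pair in which every $\eta_\ell$ is the identity. Balanced tuples, the graph $B$, the counters and the root are defined as in Section \ref{model}. Lemmas \ref{frame} and \ref{root}(a) hold with the same proofs, where $t_{\ell,\omega}$ is sent to $t_{h\ell,\omega}$.

\subsection*{What Spoiler can check}

We prove Lemma \ref{root}(b) for this model. Spoiler marks $z_j$ by traversing and deleting the link to its counter $j$. As before, she obtains an automorphism $f$ of $B$ such that each $z$ is bisimilar to $f(z)$ in the marked models. It acts on the ports as a balanced tuple. Open slots are recognized by their optional successors, so the tuple maps $S_1$ to $S_2$. Dead ends are recognized too, so every $\eta_\ell$ stabilizes $\Delta$.

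Suppose that $\eta_\ell$ moves $11$ for some $\ell=(v,v')$, and let $h$ be the element of $H$ in its stage. Spoiler moves through $[\ell,11]$ to $t_{\ell,11}$, and traverses and deletes its link to $v'$. Duplicator has to delete the link leaving $t_{h\ell,\omega}$, where $\omega=\eta_\ell(11)\neq11$. Spoiler returns to the root and moves through $[v]$ to $v$, and Duplicator has to reach $hv$. Now $v$ has a dead end as a successor and $hv$ has none, so she wins.

Hence every $\eta_\ell$ fixes $11$, and $\pi(\eta_\ell)=0$ by Lemma \ref{nine}. The tuple $(h_j)_j$ is therefore balanced.

The proof of $(c)\Rightarrow(a)$ in Theorem \ref{correct} now goes through. Spoiler recognizes open slots by colours, and she writes by traversing and deleting the link to an optional connector. The colour of that connector forces Duplicator to write as well.

\subsection*{Duplicator's strategy}

For $(a)\Rightarrow(c)$, take $k$ and $\alpha$ as in the proof of Theorem \ref{correct}. Statement \eqref{next}, with $\sim$ in place of $\approx$, follows as before. Within stage $i$, Duplicator answers each step by its image under $\alpha$, or under $\alpha^{-1}=\alpha$ if Spoiler plays in the second model.

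Suppose that no half of a guarded link is deleted in this stage. If Spoiler writes on side 1, the tokens reach $w_{i+1}^1$ and Duplicator wins by \eqref{next}. Otherwise they reach the same point of identical models.

Now suppose that Spoiler deletes a half of a guarded link, and let $\ell=(v,v')$ be the first such link. Duplicator keeps following $\alpha$ until the tokens reach $v'$ and $\alpha v'$, where $\alpha$ fixes the entries of the next stage. At that moment the two states are either both $S$, or the results of writing one bit at $y$ and at $y+k$. In both cases the tuple $\lambda$ from the proof of Lemma \ref{guard} maps the first state to the second, and its total value is $\phi_i(k)$.

By Lemma \ref{nine}, choose $\eta_\ell$ with $\pi(\eta_\ell)=k$ that stabilizes $\Delta$ if only the first half was deleted, and stabilizes $\Delta\cup\{11\}$ otherwise. Adding $\eta_\ell$ to $\lambda$ gives a balanced tuple. Extend it to all points, sending $t_{\ell,\omega}$ to $t_{\alpha\ell,\,\eta_\ell\omega}$.

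This bijection sends $v'$ to $\alpha v'$. It is an isomorphism, except that the first half of $\ell$, if still present, may be sent to a link from $\alpha v$ into a different dead end of the same colour. Redirecting a link in this way preserves bisimilarity: Duplicator matches the old link with the new one, and the play ends if they are used. So Duplicator wins in this case too. \qed

\end{document}
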